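# Optimal Power Flow with Outdated Pseudo-Measurements in the Loop for Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—State estimation lets a primal-dual optimal power flow (OPF) controller run on a few sensors, with pseudo-measurements standing in for the rest. Pseudo-measurements are records of the past, however, and do not reflect the controller's latest actions. We analyze the resulting loop for linearized power flow, affine constraints and strongly convex costs, and we add to the records a correction of gain $\theta$ computed from the dual variables. Suppose the dual regularization $\eta>0$ exceeds $(1-2\theta)\lambda$, where $\lambda$ is controlled by the estimator's error covariance. Then the noise-free loop converges to the regularized optimum with a step size that does not depend on the age of the records. This holds for all doubly stochastic record rules of finite age, including node-dependent constant delays and interval averages. The threshold is exact in the worst case over costs and limits when the sensors are exact, the limits are one-sided, and the pseudo-measurement variances are proportional to the flexibility bounds. We also study radial voltage regulation with separable costs and frozen, uncorrected records. One sensor always gives convergence for suitable step sizes. With two or more sensors, if two leaves are joined by an unmetered path, then for almost all estimator weights some instance has an optimum that is unstable for all small $\eta$ and all step sizes.

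**Index Terms**—optimal power flow, state estimation, pseudo-measurements, delay, feedback control, voltage regulation.

## I. Introduction

Feedback-based OPF controllers steer distributed energy resources (DERs) by inserting grid measurements into a primal-dual iteration [2]. Since most distribution nodes have no real-time sensor, Guo, Zhou, Zhao, Chen and Summers [1] placed a weighted least squares (WLS) estimator in this loop and made the network observable with a pseudo-measurement of every injection. Their analysis takes a pseudo-measurement to be the *current* injection plus fresh noise. They also observe that pseudo-measurements come from past load records, and that the network coordinator usually does not know the DER injections. In that situation the estimator is told that the DERs have not yet moved, and it attributes their effect on the sensors to other nodes. This raises the question of how old the pseudo-measurements may be before the loop fails.

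Existing results cover neighboring situations. Picallo, Bolognani and Dörfler [3] prove stability with a Kalman filter in the loop, but their filter receives the current set-points. The delay-tolerant voltage controller of [4] measures every voltage, and its step size shrinks with the delay bound. Primal-dual methods under bounded delays are also analyzed in [5]. Delay-independent tuning is known for distributed optimization, through asynchronous fixed-point iterations [6] and through the scattering transformation [7]. There the delays act on messages between agents, and no estimator mixes fresh with old data. Sufficient convergence conditions for a fixed mismatch between the primal and dual operators appear in [8]–[10]. To our knowledge, none of these works gives a necessary condition for the loop of [1] or relates its stability to the sensor placement.

In this paper, we answer the question for linearized power flow with affine constraints and strongly convex costs. The contributions are as follows.

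1) We correct the pseudo-measurements using the coordinator's own prices. With gain $\theta\ge 1/2$, the noise-free loop reaches the regularized optimum for every $\eta>0$, every sensor placement and every doubly stochastic record rule of finite age. The step size is independent of the age (Theorem 1), and neither the DER set-points nor their cost functions are needed, beyond curvature bounds. The correction is a variant of the Smith predictor [11], and the proof uses a wave variable in the spirit of [7], [12]. The new ingredient is that the prediction passes through the transpose of the estimator, which allows each node to have its own record rule.

2) We show that the condition $\eta>(1-2\theta)\lambda$ is sharp for exact sensors, one-sided limits, and variances proportional to the flexibility bounds (Theorem 2). For the uncorrected loop, the regularization needed to tolerate all delays is then the largest eigenvalue of the estimation error covariance, up to the constant of proportionality.

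3) For radial voltage regulation with separable costs, box constraints and frozen records, we show that a second sensor can destroy convergence (Theorem 3). The failure occurs for almost all weights on every feeder where two leaves are joined by an unmetered path. It occurs even when the record equals the optimal operating point.

Section II poses the problem. Section III presents and analyzes the corrected solver. Section IV treats frozen records and gives a numerical example, and Section V concludes. All proofs are in the Appendix.

## II. Optimal Power Flow with Outdated Records in the Loop

Let $z=(p,q)\in\mathbb R^{2N}$ collect the nodal injections. After linearizing the power flow, consider
$$\min_{z\in\mathcal Z}\ C(z)\quad\text{s.t.}\quad Jz-h\le 0, \tag{1}$$
where $C=\sum_i C_i+C_0$ is the sum of local costs and a convex system cost. As in [1], fix $\eta>0$ and use the regularized Lagrangian
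$$\mathcal L(z,\mu)=C(z)+\mu^\top(Jz-h)-\tfrac\eta2\|\mu\|^2,\qquad \mu\ge0 .$$
The DERs know their own injections, while the coordinator has only an estimate $\hat z^k$. The iteration is
$$z^{k+1}=\big[z^k-\epsilon(\nabla C(z^k)+J^\top\mu^k)\big]_{\mathcal Z}, \tag{2a}$$
$$\mu^{k+1}=\big[\mu^k+\epsilon'(J\hat z^k-h-\eta\mu^k)\big]_+ . \tag{2b}$$
Brackets denote projection, and we write $x^k=(z^k,\mu^k)$. The estimate combines current sensor readings with records of earlier iterates. Those records therefore form a second feedback path from (2a) to (2b).

## III. Gradient-Based OPF Solver with Corrected Pseudo-Measurements

### A. System Modelling

**Assumption 1.** The set $\mathcal Z$ is convex and compact, $\nabla C$ is Lipschitz, and a known positive diagonal matrix $D$ satisfies
$$(\nabla C(z)-\nabla C(z'))^\top(z-z')\ge (z-z')^\top D^{-1}(z-z')\quad\text{on }\mathcal Z .$$

We call $D$ the *flexibility bound*, since it limits the response of the DERs to prices. For the cost simulated in [1], one may take $D=I/2$. Under Assumption 1, $\mathcal L$ has a unique saddle point $x^*=(z^*,\mu^*)$.

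### B. State Estimation from Past Records

There are $n_s$ sensors, with readings $y^k=Hz^k+\xi^k$ and weight covariance $\Sigma_y$. The pseudo-measurements $w^k$ have a positive diagonal weight covariance $\Sigma$. The WLS estimate is
$$\hat z^k=w^k+K(y^k-Hw^k),\qquad K=\Sigma H^\top(H\Sigma H^\top+\Sigma_y)^{-1}.$$
We allow *exact sensors*, meaning $\Sigma_y=0$ and $H$ of full row rank. With $T:=I-KH$,
$$\hat z^k=z^k+T(w^k-z^k)+K\xi^k . \tag{3}$$
The nominal error covariance of the estimator is
$$P=T\Sigma=T\Sigma T^\top+K\Sigma_yK^\top\preceq\Sigma .$$

**Definition 1 (Record rule).** A record rule maps a sequence $a$ to
$$(Fa)^k_j=\sum_{l\le k}F_j(k,l)\,a^l_j ,\qquad k,l\in\mathbb Z,$$
where $F_j\ge0$, $F_j(k,l)=0$ for $l>k$, and all row and column sums of each $F_j$ equal one. Its *age* is $\tau:=\max_j\sum_{l<0\le k}F_j(k,l)$, which we assume finite.

A delay of $\tau$ iterations has age $\tau$. So does a meter that reports its average over each window of $\tau$ iterations, when the report is used throughout the next window. Moving averages and exponential smoothing also qualify. The rule may differ between nodes, and the windows need not be aligned. Holding an instantaneous sample for several iterations is not covered.

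### C. Feedback-Based Implementation

The vector $T^\top J^\top\mu$ is the gradient of $\mu^\top J\hat z$ with respect to the pseudo-measurements. The coordinator uses it to predict the part of the DER response that the records have not yet shown.

> **Algorithm 1** (OPF with corrected pseudo-measurements in the loop)
>
> **Require:** a gain $\theta\ge0$, a point $x^0$ with $z^0\in\mathcal Z$ and $\mu^0\ge0$, and a bounded history $(x^l)_{l<0}$.
>
> For $k=0,1,\dots$
> 1. Receive the readings $y^k$ and the records $(Fz)^k+\chi^k$, where $\chi^k$ is noise.
> 2. Compute $\pi^k=-DT^\top J^\top\mu^k$.
> 3. Set $w^k=(Fz)^k+\chi^k+\theta\big(\pi^k-(F\pi)^k\big)$.
> 4. Compute the WLS estimate $\hat z^k$ and apply (2).

Step 3 requires the coordinator to know $F$ and to store its own prices. The correction vanishes at rest, so it does not move the optimum. When $\tau=0$, Algorithm 1 is the algorithm of [1] for the linear model.

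**Assumption 2.** The noise $n^k:=J(K\xi^k+T\chi^k)$ has zero mean given the past, and $\mathbf E\|n^k\|^2\le\sigma^2$.

### D. Convergence Analysis

Define
$$\Delta:=JTD^{1/2},\qquad \lambda:=\|\Delta\|_2^2 .$$
If $D\preceq\kappa\Sigma$, then
$$\Delta\Delta^\top\preceq\kappa JPJ^\top, \tag{4}$$
with equality for exact sensors and $D=\kappa\Sigma$. The matrix $JPJ^\top$ is the error covariance of the estimated constraint values.

Let $\pi^*=-DT^\top J^\top\mu^*$. We measure the history by
$$\zeta^l:=D^{-1/2}\big(\theta(\pi^l-\pi^*)-(z^l-z^*)\big),\qquad \rho^2:=\sum_j\sup_{l<0}(\zeta_j^l)^2 .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $\eta>0$ and*
$$\eta>(1-2\theta)\lambda . \tag{5}$$
*There are $M,L>0$, depending only on $J,T,D,\eta,\theta$ and the Lipschitz constant of $\nabla C$, with the following property. If $0<\epsilon=\epsilon'<2M/L^2$, then for every record rule and every horizon $\bar k$,*
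$$\sum_{k<\bar k}\mathbf E\|x^k-x^*\|^2\le\frac{\|x^0-x^*\|^2/\epsilon+2\tau\rho^2+\bar k\,\epsilon\sigma^2}{2M-\epsilon L^2}. \tag{6}$$
*In particular, $x^k\to x^*$ when there is no noise.*

*Proof:* See Appendix A.

The age enters (6) only through a transient term. It affects neither the admissible step size nor the bound on the long-run mean square error.

For the converse, let $\lambda_i(\cdot)$ denote the $i$th largest eigenvalue. We call the constraints *one-sided* if $Jd<0$ for some $d$, as is the case for lower voltage limits on a radial feeder.

**Theorem 2.** *Let the constraints be one-sided, $D=\kappa\Sigma$, and $0\le\theta<1/2$. Suppose that either*

*(a) the sensors are exact and $0<\eta<(1-2\theta)\lambda$; or*

*(b) the sensors are arbitrary, fewer than the constraints, and $0<\eta<(1-2\theta)\,\lambda_{n_s+1}(JDJ^\top)$.*

*Then there are a strictly feasible problem (1) with this $J$, with a box $\mathcal Z$ and a quadratic cost satisfying Assumption 1, and a constant $c>0$, such that the following holds. Under a common delay $\tau$, the point $x^*$ is an unstable equilibrium of the noise-free Algorithm 1 whenever $\tau\min(\epsilon,\epsilon')\ge c$. In case (b) the cost is separable.*

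*Proof:* See Appendix C.

The two theorems have three consequences when $D=\kappa\Sigma$.

1. *Exact boundary.* For exact sensors and one-sided constraints, age-independent step sizes exist for all admissible problems on one side of the line
$$\frac{\eta}{\kappa\,\lambda_1(JPJ^\top)}+2\theta=1,$$
and they fail to exist for some problem on the other side. We leave the line itself open.

2. *The uncorrected loop.* At $\theta=0$ the threshold is $\kappa\lambda_1(JPJ^\top)$. The regularization, which [1] introduces as a small aid to the convergence proof, must then dominate the estimation error covariance.

3. *The constant one half.* For lower voltage limits on a radial feeder, $JDJ^\top$ is positive definite. By case (b), for every placement of fewer than $N$ sensors, $\theta=1/2$ is the least gain that works for all $\eta>0$.

Adding slack upper voltage limits leaves the unstable instances unchanged and doubles $\lambda$. With two-sided voltage limits, the threshold for exact sensors is therefore determined within a factor of two.

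### E. Estimation Error Analysis

Theorem 1 holds even without sensors. The sensors matter in the transient, because they determine the row norms $\|\Delta_i\|$. By (4), $\|\Delta_i\|$ is at most $\sqrt\kappa$ times the standard deviation of the $i$th estimated constraint value.

**Corollary 1.** *In the setting of Theorem 1 without noise, for every constraint $i$ and every $\bar k$,*
$$\sum_{k<\bar k}\big(J_iz^k-h_i-\eta\mu_i^k\big)\le2\rho\,\tau\|\Delta_i\|+c\Big(\frac1\epsilon+\sqrt{\frac\tau\epsilon}\Big),$$
*where $c$ is independent of the record rule, $\epsilon$ and $\bar k$.*

*Proof:* See Appendix B.

The left side is the signed cumulative violation of the true constraint, beyond the allowance $\eta\mu_i^k$ made by the regularization.

**Remark 1 (The term linear in $\tau$).** A term proportional to $\tau\|\Delta_i\|$ cannot be avoided. Take exact sensors, $D=\kappa\Sigma$, a delay $\tau$, and a loop at rest with $\mu_i>0$ and $\Delta_i\neq0$. Shift the loads by $d=D^{1/2}\Delta_i^\top/\|\Delta_i\|$. Then $\|D^{-1/2}d\|=1$, $Hd=0$ and $J_id=\|\Delta_i\|$. No measurement changes for $\tau$ iterations, so any coordinator that stays at rest under unchanged measurements accumulates the violation $\tau\|\Delta_i\|$.

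## IV. Voltage Regulation with Frozen Records

A fixed historical load profile gives $w^k\equiv w$. There is no delayed path in this case, but the loop can still fail.

### A. One Sensor versus Two

Consider a radial feeder with a single line leaving the substation, so that nodes $1,\dots,N$ form a tree. We use the LinDistFlow model [13],
$$v=Gz+v_0,\qquad G=[R\ \ X].$$
Here $R_{ij}$ and $X_{ij}$ are the resistance and reactance shared by the paths from the substation to $i$ and to $j$. Line resistances are positive and reactances are nonnegative.

The constraints are $\underline v\le v\le\overline v$, with $\underline v<\overline v$. The cost is a sum of scalar strongly convex functions with Lipschitz derivatives, and $\mathcal Z$ is a box in which some coordinates may be fixed. The sensors measure the voltages on a set $\mathcal S$, and $\Sigma_y\succeq0$ is arbitrary.

**Theorem 3.** *Consider (2) in this setting, without noise and with $w^k\equiv w$.*

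*(a) Let $|\mathcal S|=1$. For every $\eta>0$, $\Sigma$ and $w$, the loop has a unique fixed point. For every sufficiently small $\epsilon$, and then every sufficiently small $\epsilon'$, it converges linearly to that point from any start. If $w=z^*$, the fixed point is $x^*$.*

*(b) Let $|\mathcal S|\ge2$, and suppose that two leaves are joined by a path with no sensor on it, endpoints included. For all line parameters, limits and $\Sigma_y$, and for almost all $\Sigma$, there are a separable quadratic cost, a box $\mathcal Z$ and $\eta_0>0$ such that the problem is strictly feasible and the following holds. If $0<\eta<\eta_0$ and $w=z^*$, then $x^*$ is an unstable fixed point for all step sizes $\epsilon,\epsilon'>0$.*

*Proof:* See Appendix D.

The path hypothesis holds for every sufficiently sparse placement. Suppose each node has at most $\delta$ children. The top node of each unmetered component of the tree is node 1 or a child of a sensor. Hence, if the feeder has more than $1+\delta|\mathcal S|$ leaves, some unmetered component contains two of them.

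In the instances of (b), discarding all sensors but one restores convergence to $x^*$, by (a). The correction restores convergence as well.

**Remark 2 (Correcting frozen records).** Set $w^k=w+\theta\pi^k$. In the notation of Appendix A, the monotonicity estimate for two points becomes
$$\|u\|^2+\eta\|\nu\|^2+b^\top(\theta b-u)=\|u-b/2\|^2+\eta\|\nu\|^2+(\theta-\tfrac14)\|b\|^2 .$$
The loop is therefore a contraction for small $\epsilon=\epsilon'$ when $\eta>0$ and $\eta>(\frac14-\theta)\lambda$. Its fixed point depends on $w$. For $\theta=0$, this is a condition of the kind known for mismatched adjoints [9], [10].

### B. Numerical Example

The following numbers are exact and in arbitrary units. Take lines 0–1, 1–2, 2–3 and 2–4, with resistances $1,1,4,4$ and zero reactances. Place exact sensors at nodes 1 and 2, and give the active pseudo-measurements the variances $1,1,2,1$.

Let only $p_1$ and $p_4$ be flexible, with unit cost curvature. Let the lower limits at nodes 3 and 4 bind with $\mu^*=(1,1)$, let all other limits be loose, and set $w=z^*$. In deviations from the optimum,
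$$\begin{bmatrix}v_3\\v_4\end{bmatrix}=\begin{bmatrix}1&2\\1&6\end{bmatrix}\begin{bmatrix}p_1\\p_4\end{bmatrix},\qquad
\begin{bmatrix}\hat v_3\\\hat v_4\end{bmatrix}=\begin{bmatrix}1&4\\1&3\end{bmatrix}\begin{bmatrix}p_1\\p_4\end{bmatrix}.$$
The estimator credits the response of node 4 mainly to node 3. The steady-state map from prices to estimated voltages is $\begin{bmatrix}9&25\\7&19\end{bmatrix}$, with eigenvalues $14\pm10\sqrt2$. So $x^*$ is unstable for all step sizes when $\eta<10\sqrt2-14\approx0.142$.

For small $\eta$ there are two further fixed points, which are locally stable for small equal steps. As $\eta\to0$ they tend to the following values.

| $(\mu_3,\mu_4)$ | estimated margins at nodes 3, 4 | true margins at nodes 3, 4 |
|---|---|---|
| $(34/9,\ 0)$ | $0,\ \ 4/9$ | $8/9,\ \ -8/9$ |
| $(0,\ 26/19)$ | $4/19,\ \ 0$ | $-4/19,\ \ 12/19$ |

At each of them, a true voltage violates its limit while the estimator reports a positive margin at that node.

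## V. Conclusions and Outlooks

For linearized power flow, the age of the pseudo-measurements can decide whether OPF with state estimation in the loop is stable. Without a correction, tolerating all delays can require a regularization as large as the estimation error covariance, and frozen records can make a second sensor harmful. A correction built from the coordinator's prices removes the dependence of the step size on the age, for every doubly stochastic record rule. Questions that remain open include:

- age-independent convergence under the AC power flow equations;
- records that hold instantaneous samples or arrive with unknown delays;
- the exact threshold for noisy sensors, or for separable costs alone.

## Appendix

### A. Proof of Theorem 1

*Error dynamics.* We omit the index $k$ where possible, and put
$$u=D^{-1/2}(z-z^*),\quad \nu=\mu-\mu^*,\quad b=-\Delta^\top\nu,\quad \omega=F\zeta .$$
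Then $\zeta=\theta b-u$. The rule $F$ fixes constants and commutes with diagonal matrices, so $w-z=D^{1/2}(\zeta-\omega)+\chi$. By (3),
$$J\hat z=Jz+\Delta(\zeta-\omega)+n . \tag{7}$$
The saddle point is fixed by (2) with $\hat z=z^*$, and projections are nonexpansive. Hence
$$\|x^{k+1}-x^*\|\le\|x^k-x^*-\epsilon e^k+\epsilon(0,n^k)\|,$$
where
$$e=\big(\nabla C(z)-\nabla C(z^*)+J^\top\nu,\ \ \eta\nu-J(z-z^*)-\Delta(\zeta-\omega)\big).$$
There is an $L$, depending only on the stated data, such that
$$\|e\|^2\le L^2(\|x-x^*\|^2+\|\omega\|^2).$$
In $e^\top(x-x^*)$ the two terms containing $J$ cancel, and Assumption 1 gives
$$e^\top(x-x^*)\ge\|u\|^2+\eta\|\nu\|^2+b^\top(\zeta-\omega). \tag{8}$$

*Completing squares.* For $s\in(0,1)$, let
$$\psi(s)=\frac{(1-2s\theta)^2}{4s(1-s)} .$$
Substituting $\zeta=\theta b-u$ and expanding shows that the right side of (8) equals $s(\|\zeta\|^2-\|\omega\|^2)+\mathcal Q$, where
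$$\mathcal Q=s\Big\|\omega-\frac{b}{2s}\Big\|^2+(1-s)\Big\|u-\frac{1-2s\theta}{2(1-s)}\,b\Big\|^2+\eta\|\nu\|^2-\psi(s)\|b\|^2 .$$
We choose $s$ so that $\lambda\psi(s)<\eta$:

- For $\theta<1/2$, take $s=1/(2-2\theta)$. Then $\psi=1-2\theta$, and (5) applies.
- For $\theta>1/2$, take $s=1/(2\theta)$. Then $\psi=0$.
- For $\theta=1/2$, take $s$ near $1$, since $\psi=(1-s)/(4s)$.

Because $\|b\|^2\le\lambda\|\nu\|^2$, the quadratic form $\mathcal Q$ is positive definite in $(z-z^*,\nu,\omega)$. Let $M>0$ be its smallest eigenvalue. Neither $M$ nor $L$ depends on $F$.

*Storage of the records.* For a scalar sequence $a$ with bounded past, define
$$\langle a\rangle_j^k=\sum_{l<k}\Big(\sum_{k'\ge k}F_j(k',l)\Big)a^l .$$
The column sums of $F_j$ equal one, so
$$\langle a\rangle_j^{k+1}-\langle a\rangle_j^k=a^k-\sum_{l\le k}F_j(k,l)a^l . \tag{9}$$
Taking $a\equiv1$ shows that $\langle1\rangle_j^k$ is constant in $k$, and hence at most $\tau$. Put $Y^k=\sum_j\langle\zeta_j^2\rangle_j^k\ge0$. Then $Y^0\le\tau\rho^2$. By (9) and Jensen's inequality,
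$$Y^{k+1}-Y^k\le\|\zeta^k\|^2-\|\omega^k\|^2 .$$

*Conclusion.* Let $V^k=\|x^k-x^*\|^2+2\epsilon sY^k$. The quantities $x^k$, $e^k$ and $Y^{k+1}$ are determined before $n^k$ is drawn. Expanding the squared distance and using the estimates above, we obtain
$$\mathbf EV^{k+1}\le\mathbf EV^k-\epsilon(2M-\epsilon L^2)\,\mathbf E\big(\|x^k-x^*\|^2+\|\omega^k\|^2\big)+\epsilon^2\sigma^2 . \tag{10}$$
Summing over $k<\bar k$ and using $s<1$ gives (6). For $\sigma=0$ the series $\sum_k\|x^k-x^*\|^2$ converges, so $x^k\to x^*$. ∎

### B. Proof of Corollary 1

Put $A_j^k=\langle\zeta_j\rangle_j^k$. By (9), $A^{k+1}-A^k=\zeta^k-\omega^k$. By the Cauchy–Schwarz inequality, $\|A^k\|^2\le\tau Y^k$.

The projection in (2b) can only increase $\mu_i$. Together with (7), this gives
$$\sum_{k<\bar k}(J_iz^k-h_i-\eta\mu_i^k)\le\frac{\mu_i^{\bar k}-\mu_i^0}{\epsilon}-\Delta_i(A^{\bar k}-A^0).$$
Let $d_0=\|x^0-x^*\|$. By (10), $V^{\bar k}\le V^0\le d_0^2+2\epsilon s\tau\rho^2$. Therefore
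$$\mu_i^{\bar k}-\mu_i^0\le2d_0+\rho\sqrt{2\epsilon s\tau},\qquad \|A^{\bar k}\|+\|A^0\|\le2\tau\rho+d_0\sqrt{\frac{\tau}{2\epsilon s}} .$$
Substituting these two bounds proves the claim. ∎

### C. Proof of Theorem 2

*The instance.* Given a symmetric $Q\succeq D^{-1}$, take
$$C(z)=\tfrac12z^\top Qz-\mathbf 1^\top Jz,\qquad h=-\eta\mathbf 1,$$
and let $\mathcal Z$ be a large box around $0$. Then $x^*=(0,\mathbf 1)$. A large multiple of a vector $d$ with $Jd<0$ is strictly feasible.

Near $x^*$ no projection acts, so the loop is linear. Under the delay $\tau$, a mode proportional to $(1+\alpha)^k$ exists exactly when $\det\Lambda(\alpha,\gamma)=0$ with $\gamma=(1+\alpha)^{-\tau}$, where
$$\Lambda(\alpha,\gamma)=\begin{bmatrix}\frac\alpha\epsilon I+Q&J^\top\\-J\big(I-(1-\gamma)T\big)&\big(\frac\alpha{\epsilon'}+\eta\big)I+\theta(1-\gamma)\Delta\Delta^\top\end{bmatrix}.$$
We have $\det\Lambda(0,\gamma)=\det Q\,\det\Upsilon(\gamma)$, with
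$$\Upsilon(\gamma)=\eta I+\theta(1-\gamma)\Delta\Delta^\top+J\big(I-(1-\gamma)T\big)Q^{-1}J^\top .$$
Since $\Upsilon(1)\succ0$, the polynomial $\det\Upsilon$ is not identically zero.

*A root inside the unit disc suffices.* Suppose that $\det\Upsilon(\gamma_0)=0$ with $0<|\gamma_0|<1$. Take a closed disc in the open right half-plane, centered at a point $t_0$ with $e^{-t_0}=\gamma_0$. On this disc, $|e^{t/\tau}-1|=O(1/\tau)$. Hence, as $\tau\min(\epsilon,\epsilon')\to\infty$,
$$\det\Lambda(e^{t/\tau}-1,e^{-t})\to\det Q\,\det\Upsilon(e^{-t})\quad\text{uniformly on the disc}.$$
By Hurwitz's theorem, the left side has a zero in the disc once $\tau\min(\epsilon,\epsilon')$ exceeds some $c$. This zero gives a mode with $|1+\alpha|>1$. Its real or imaginary part is a growing solution with an arbitrarily small history, so $x^*$ is unstable. It remains to find $\gamma_0$.

*Case (a).* The matrix $\bar T=D^{-1/2}TD^{1/2}$ is an orthogonal projector, and $\Delta=JD^{1/2}\bar T$. Let $c_1$ be a unit eigenvector of $\Delta\Delta^\top$ for the eigenvalue $\lambda$, and put $a=\Delta^\top c_1/\sqrt\lambda$. Then
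$$\|a\|=1,\qquad \bar Ta=a,\qquad JD^{1/2}a=\Delta a=\sqrt\lambda\,c_1 .$$
Choose $Q=D^{-1/2}\big(I+\beta(I-aa^\top)\big)D^{-1/2}$. As $\beta\to\infty$, we have $Q^{-1}\to D^{1/2}aa^\top D^{1/2}$, and so
$$\Upsilon(\gamma)\to\eta I+\theta(1-\gamma)\Delta\Delta^\top+\gamma\lambda c_1c_1^\top .$$
The limit is nonsingular at $\gamma=1$. It annihilates $c_1$ at
$$\gamma=-\frac{\eta+\theta\lambda}{(1-\theta)\lambda},$$
and this number lies in $(-1,0)$ because $0<\eta<(1-2\theta)\lambda$. By Hurwitz's theorem, $\det\Upsilon$ has a root with $0<|\gamma_0|<1$ for all large $\beta$. Fix one such $\beta$.

*Case (b).* Choose $Q=D^{-1}$. Then
$$\Upsilon(\gamma)=\eta I+\kappa J\big(\Sigma-(1-\gamma)P+\theta(1-\gamma)T\Sigma T^\top\big)J^\top .$$
This matrix is symmetric for real $\gamma$, and $\Upsilon(0)\succ0$ because $P\preceq\Sigma$.

The subspace $\{c_1:c_1^\top JK=0\}$ has codimension at most $n_s$. By the Courant–Fischer theorem, it contains a unit vector with $c_1^\top JDJ^\top c_1\ge\lambda_{n_s+1}(JDJ^\top)$. For this vector $c_1^\top JT=c_1^\top J$, and therefore
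$$c_1^\top\Upsilon(-1)c_1=\eta-(1-2\theta)\,c_1^\top JDJ^\top c_1<0 .$$
The smallest eigenvalue of $\Upsilon(\gamma)$ thus vanishes at some $\gamma_0\in(-1,0)$. ∎

### D. Proof of Theorem 3

Write $B[\mathcal I,\mathcal A]$ for a submatrix of $B$ with ordered index sets, and let $\Omega=G\Sigma G^\top\succ0$. The estimated voltages are
$$\hat v=v_0+Gw+E\,G[\mathcal S,:]\,(z-w),\qquad E=\Omega[:,\mathcal S]\big(\Omega[\mathcal S,\mathcal S]+\Sigma_y\big)^{-1}.$$

**Part (a).** *Change of variables.* All entries of $R$ are positive, so $E$ is a positive column vector. Let $g^\top\ge0$ be the sensor's row of $G$. Divide the lower-limit multiplier of node $i$ by $E_i$, and its upper-limit multiplier by $-E_i$. This gives a vector $\phi\in\Xi:=\mathbb R_+^N\times\mathbb R_-^N$, and (2) becomes
$$z^{k+1}=[z^k-\epsilon(\nabla C(z^k)-B\phi^k)]_{\mathcal Z},\qquad \phi^{k+1}=[\phi^k+\epsilon'f(\phi^k,z^k)]_\Xi .$$
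Here
$$f(\phi,z)=f_0-(g^\top z)\mathbf 1-\eta\phi$$
for a constant vector $f_0$, and $B=G^\top[\operatorname{diag}E\ \ \operatorname{diag}E]$ is entrywise nonnegative.

For $\phi\in\mathbb R^{2N}$, let $z(\phi)$ minimize $C(z)-z^\top B\phi$ over $\mathcal Z$. By separability, $z(\phi)$ is nondecreasing in every entry of $\phi$, and it is Lipschitz. Fix $\epsilon$ small enough that the primal update is a contraction in $z$, with a factor $\varrho<1$. Its fixed point is $z(\phi)$.

*The reduced dual map.* Let $\|\delta\|_\circ$ be the length of the smallest interval containing $0$ and all entries of $\delta$. This is a norm. Define
$$U(\phi)=[\phi+\epsilon'f(\phi,z(\phi))]_\Xi .$$
Suppose the interval for $\phi-\phi'$ is $[-a_-,a_+]$, and put $t=g^\top(z(\phi)-z(\phi'))$. Since $\phi'-a_-\mathbf 1\le\phi\le\phi'+a_+\mathbf 1$, monotonicity and Lipschitz continuity give $-\ell a_-\le t\le\ell a_+$ for a constant $\ell$.

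Before projection, the entries of the updated difference lie in
$$\big[-(1-\epsilon'\eta)a_--\epsilon't,\ \ (1-\epsilon'\eta)a_+-\epsilon't\big].$$
This interval contains $0$ when $\epsilon'(\eta+\ell)\le1$. The projection multiplies each entry of the difference by a number in $[0,1]$. Hence $U$ contracts $\|\cdot\|_\circ$ by the factor $1-\epsilon'\eta$.

The fixed point $\phi^\circ$ of $U$ gives the unique fixed point $(z(\phi^\circ),\phi^\circ)$ of the loop, which does not depend on the step sizes. If $w=z^*$, then $x^*$ is a fixed point, so the two coincide.

*The full iteration.* Put
$$m_k=\|\phi^k-\phi^\circ\|_\circ,\qquad l_k=\|\phi^k-\phi^\circ\|_1,\qquad d_k=\|z^k-z(\phi^k)\| .$$
There are constants $c_1,c_2,c_3$, independent of $\epsilon'$, such that
$$m_{k+1}\le(1-\epsilon'\eta)m_k+c_1\epsilon'd_k,$$
$$d_{k+1}\le\varrho d_k+c_2\|\phi^{k+1}-\phi^k\|_1,$$
$$\|\phi^{k+1}-\phi^k\|_1+l_{k+1}-l_k\le2\epsilon'\|f^k-f^\circ\|_1\le c_3\epsilon'(m_k+d_k),$$
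where $f^k$ and $f^\circ$ are the values of $f$ at the iterate and at the fixed point. The first two lines follow from the two contractions. We check the first inequality of the third line entry by entry:

- If $f_i^\circ=0$, then $|\phi_i^{k+1}-\phi_i^k|\le\epsilon'|f_i^k-f_i^\circ|$, and the triangle inequality applies.
- If $f_i^\circ\ne0$, then $\phi_i^\circ=0$ and $f_i^\circ$ points out of the half-line. Say $\phi_i\ge0$ and $f_i^\circ<0$. The contribution is $2(\phi_i^{k+1}-\phi_i^k)_+\le2\epsilon'(f_i^k)_+\le2\epsilon'|f_i^k-f_i^\circ|$. The other half-line is symmetric.

Let $c_4=(c_2c_3+1)/\eta$ and $W_k=d_k+c_2l_k+c_4m_k$. Adding the three inequalities with these weights gives
$$W_{k+1}\le W_k-\epsilon'm_k-\big(1-\varrho-\epsilon'(c_2c_3+c_1c_4)\big)d_k .$$
Since $l_k\le2Nm_k$, the sequence $W_k$ decays geometrically for all small $\epsilon'$.

**Part (b).** *Signs of minors.* The matrix $R^{-1}$ is the weighted Laplacian of the feeder, grounded at the substation. For a node set $\mathcal B$ and nodes $j,j'\notin\mathcal B$, the Schur complement formula gives
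$$\det R[(\mathcal B,j),(\mathcal B,j')]=\det R[\mathcal B,\mathcal B]\ \Big(\big(R^{-1}[\mathcal B^c,\mathcal B^c]\big)^{-1}\Big)_{jj'} .$$
The inverse of a nonsingular irreducible M-matrix is entrywise positive. Applied to each connected component, this shows that
$$\det R[(\mathcal B,j),(\mathcal B,j')]>0\quad\text{if $j,j'$ are connected in the tree with $\mathcal B$ removed.} \tag{11}$$

Let $i,i'$ be the two leaves. Choose a sensor $s_1$ adjacent to their unmetered component. Next, remove all sensors except $s_1$ from the tree, and choose a sensor $s_2\neq s_1$ adjacent to the component that contains $i$, $i'$ and $s_1$. Both exist because the tree is connected and $|\mathcal S|\ge2$. With $\mathcal S_0=\mathcal S\setminus\{s_1,s_2\}$, define
$$\mathcal S=(\mathcal S_0,s_1,s_2),\quad \mathcal I=(\mathcal S_0,i,i'),\quad \mathcal A_1=(\mathcal S_0,i,s_2),\quad \mathcal A_2=(\mathcal S_0,i',s_2).$$
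We apply (11) three times.

- With $\mathcal B=\mathcal S_0\cup\{s_2\}$, it gives $\det R[\mathcal S,\mathcal A_1]>0$ and $\det R[\mathcal S,\mathcal A_2]>0$.
- With $\mathcal B=\mathcal S_0\cup\{i\}$, it gives $\det R[\mathcal I,\mathcal A_1]>0$, since removing the leaf $i$ does not separate $i'$ from $s_2$.
- With $\mathcal B=\mathcal S_0\cup\{i'\}$, after exchanging the last two rows, it gives $\det R[\mathcal I,\mathcal A_2]<0$.

By the Cauchy–Binet formula, $\det\Omega[\mathcal I,\mathcal S]$ is a polynomial in the diagonal entries of $\Sigma$. The monomial of the active injections on $\mathcal A_1$ has the coefficient $\det R[\mathcal I,\mathcal A_1]\det R[\mathcal S,\mathcal A_1]\ne0$. So $\det E[\mathcal I,:]\ne0$ for almost all $\Sigma$. Whichever its sign, one choice $\mathcal A\in\{\mathcal A_1,\mathcal A_2\}$ makes
$$M_0:=E[\mathcal I,:]\,R[\mathcal S,\mathcal A]\,R[\mathcal I,\mathcal A]^\top$$
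satisfy $\det M_0<0$.

*The instance.* Write $R_0=R[\mathcal I,\mathcal A]$, which is invertible. Since $R$ is invertible, there is a point $z^\circ$ whose voltages equal $\underline v$ on $\mathcal I$ and lie strictly between the limits elsewhere. Fix all injections at their values in $z^\circ$, except $p_{\mathcal A}$. Give $p_{\mathcal A}$ wide intervals and the cost
$$\tfrac12\|p_{\mathcal A}-p^\circ_{\mathcal A}+R_0^\top\mathbf 1\|^2 .$$
The problem is strictly feasible, because a small change of $p_{\mathcal A}$ raises all voltages on $\mathcal I$.

For small $\eta$, the saddle point has the lower-limit multipliers
$$\mu^*_{\mathcal I}=(R_0R_0^\top+\eta I)^{-1}R_0R_0^\top\mathbf 1>0,$$
and all other constraints are strictly slack. With $w=z^*$, the estimate at $z^*$ is exact, so $x^*$ is a fixed point.

*Instability.* Near $x^*$, the other multipliers remain zero if they start at zero. The deviations of $(p_{\mathcal A},\mu_{\mathcal I})$ then obey
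$$\delta p^{k+1}=\delta p^k-\epsilon(\delta p^k-R_0^\top\delta\mu^k),$$
$$\delta\mu^{k+1}=\delta\mu^k-\epsilon'\big(E[\mathcal I,:]R[\mathcal S,\mathcal A]\,\delta p^k+\eta\,\delta\mu^k\big).$$
For $\alpha>0$, this system has the eigenvalue $1+\alpha$ exactly when
$$\det\Big(\big(\eta+\tfrac{\alpha}{\epsilon'}\big)I+\frac{M_0}{1+\alpha/\epsilon}\Big)=0 .$$
At $\alpha=0$ the determinant is $\det(\eta I+M_0)$. This is negative for all $\eta$ below some $\eta_0$ that does not depend on the step sizes. For large $\alpha$ the determinant is positive. Hence there is a real eigenvalue greater than one for all $\epsilon,\epsilon'>0$, and $x^*$ is unstable. ∎
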